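\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumitem,url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\EVR}{\mathrm{EVR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ccal}{C^{\mathrm{cal}}}

\title{Exponential Capacity for a Shared Dataset at a Small Cost in Power: Calibrated Subsampling and the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Investigators who share a dataset make dependent errors. Dale, Rodu, Currie and Baiocchi showed that if each uses an independent random fraction $r$ of the data, then on the order of $1/r^2$ two-sided tests can be run before the variance of the Type I error count departs from its value under independence. We ask how many studies the best possible procedure supports.

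For iid data and prespecified studies, the answer is exponential in $1/r$ once the power function of each study may move by a fixed tolerance $\eta>0$. For two-sided tests based on uniformly asymptotically linear statistics, the capacity over worst-case portfolios is $\exp\{(\mu_\eta^2/2+o(1))/r\}$ as $r\to0$. Here $\mu_\eta$ is the standardized effect at which the level $\alpha$ test has power $\alpha+\eta$. The exponent is attained by a reweighting of subsamples that each investigator carries out alone, and no coordinated procedure exceeds it. At any smaller exponent, the Type I errors coincide with independent coin tosses with probability tending to one.

For arbitrary tests we bracket the exponent by a Kullback--Leibler variational formula. The main tool is a Sanov-type theorem for bounded $U$-statistics that is uniform over kernels, distributions and all orders small relative to the sample size.

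We also give a version for $p$-values, and a guarantee for studies chosen after seeing earlier decisions, provided that $o(1/r^2)$ of them test false nulls.
\end{abstract}

\newpage

\section{Introduction}

A large registry may be analyzed by thousands of research groups who never communicate with one another. A chance fluctuation in such a registry is inherited by every study that is sensitive to it, so false findings tend to arrive together \cite{gluttony}. Dale, Rodu, Currie and Baiocchi \cite{dale} turned this concern into a design problem. They defined the \textit{capacity} of a dataset as the number of adequately powered studies it supports while the variance of the Type I error count stays within a factor $1+\delta$ of the independent baseline. When a study needs a fraction $r$ of the data, splitting has capacity $1/r$ and requires a central authority. Independent uniform subsampling requires none and has capacity of order $1/r^2$ for two-sided Gaussian tests. They left open how much more efficient a procedure could be.

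Several lines of work bear on this question. \textit{Curated} mechanisms such as the reusable holdout \cite{dwork} and the generic holdout \cite{nakkiran} check exponentially many hypotheses, because a threshold that is not crossed reveals almost nothing about the data. They rely on a curator, and they do not aim to preserve the level and power function of a given test. \textit{Uncurated} subsampling was shown by Blanc \cite{blanc} to keep the bias small for up to order $1/r^2$ adaptively chosen binary queries. \textit{Aggregation} over many subsamples is the basis of sample-and-aggregate \cite{nissim} and of rank-transformed subsampling \cite{guo}. \textit{Deviation bounds} for such aggregates go back to Hoeffding \cite{hoeffding}. The exact rate is known for $U$-statistics of fixed order \cite{eichelsbacher}, and Maurer \cite{maurer} and Minsker \cite{minsker} give variance-sensitive bounds when the order grows. To our knowledge, neither the optimal capacity nor the rate for an arbitrary kernel of growing order has been determined.

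Our starting point is that subsampled studies are linked only through their conditional rejection probabilities. Given the dataset, a study rejects with some probability $U$, which the investigator can compute by redrawing her subsample. Under the null, $U$ is close to $\alpha$, but its small fluctuations add up over many studies. \textit{Calibrated subsampling} removes them. Whenever $U$ lies within $\eta$ of $\alpha$, the investigator reweights her subsamples so that she rejects with probability exactly $\alpha$. On any dataset this alters her analysis with probability at most $\eta$. The procedure combines the thresholding and aggregation ideas above, and Hoeffding's inequality already shows that its capacity is exponential in $1/r$ (Proposition~\ref{prop:calibration}).

Our main results identify the exponent and show that it cannot be improved. They concern iid data, prespecified studies and worst-case portfolios. The competitors are all procedures that keep every power function within $\eta$ of the original, including procedures that coordinate the investigators and use the whole dataset. Theorem~\ref{thm:capacity} brackets the optimal capacity and that of calibrated subsampling by the same variational formula, for arbitrary tests of asymptotic level $\alpha$. Theorem~\ref{thm:linear} evaluates the formula for two-sided, uniformly asymptotically linear tests:
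\begin{align*}
r\log(\text{capacity})\longrightarrow \mu_\eta^2/2\qquad\text{as } r\to0,
\end{align*}
where $\mu_\eta$ is the standardized effect at which power equals $\alpha+\eta$. This Gaussian exponent needs no moments beyond the second and no rate for the remainder of the linear approximation. Under such weak assumptions the full-sample statistic need not have exponentially small tails at all. The exponent comes instead from Theorem~\ref{thm:sanov}, a finite-sample large deviation bound for $U$.

Three further results follow. Calibrating the whole $p$-value gives approximate false discovery rate control under arbitrary association between studies (Proposition~\ref{prop:pvalues}). For the Gaussian $z$-test, no procedure exceeds order $1/r^2$ at zero tolerance, while a tolerance of order $r\log(C/r)$ suffices for $C$ studies when the subsample size is at least the square root of the dataset size (Proposition~\ref{prop:small}). Finally, exponentially many true nulls can still be tested when investigators react to earlier decisions, provided that $o(1/r^2)$ false nulls are tested (Theorem~\ref{thm:adaptive}). Section~\ref{sec:examples} gives two worked examples.

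\section{Conditional Rejection Probabilities Under Data Reuse}

Throughout, the dataset $X=(X_1,\dots,X_N)$ is iid from a distribution $P$ on a standard Borel space $\mathcal X$. A study needs $m$ observations, and $r=m/N\le 1/4$. We fix $\alpha\in(0,1/2]$ and $\delta>0$. Probabilities refer to data drawn from $P$ unless a subscript says otherwise, and $\KL$ denotes Kullback--Leibler divergence.

\begin{definition}
A \emph{test} is a measurable function $\phi:\mathcal X^m\to[0,1]$, giving the probability of rejection. Its \emph{power function} is $\pi(Q)=\int\phi\,dQ^m$, defined for every distribution $Q$ on $\mathcal X$. Its \emph{conditional rejection probability} is
\begin{align}
U=\EE[\phi(X_D)\mid X],
\end{align}
where $D$ is a uniformly random ordered sample of $m$ distinct indices.
\end{definition}

Symmetrizing $\phi$ changes neither $\pi$ nor $U$, so we may take $\phi$ symmetric. Then $U$ is a $U$-statistic of order $m$, with $\EE_QU=\pi(Q)$. Hoeffding's inequality \cite[Section 5]{hoeffding} states that, for every $Q$ and $x>0$,
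\begin{align}\label{eq:hoeffding}
\PP_Q(U-\pi(Q)\ge x)\le e^{-2\lfloor 1/r\rfloor x^2},
\end{align}
and the same bound holds for the lower tail.

The constant in \eqref{eq:hoeffding} does not depend on the test and is usually not sharp. One way for $U$ to be large is for the dataset to resemble a sample from some $Q$ against which the test has high power. The next theorem says that no other way is substantially more likely.

\begin{theorem}\label{thm:sanov}
Let $\phi$ be any test, and let $t\in\mathbb R$, $H\ge0$ and $0<s\le1/4$. If $\PP(U\ge t)\ge e^{-H}$, then there is a distribution $Q$ with
\begin{align}
N\,\KL(Q\|P)\le\frac{H+\log(1/r)}{1-s}
\qquad\text{and}\qquad
\pi(Q)\ge t-r-r\sqrt{\frac{H}{2s}}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{proof:sanov}.

\begin{remark}
We will mostly take $H$ of order $1/r$, where the loss in $t$ is of order $\sqrt r$. It does not depend on $\phi$, $P$ or $m$, so the theorem covers the regime $m=b\sqrt N$ of \cite{dale}. The proof conditions on a small share of the observations to make the others nearly independent. This device is known from correlation rounding \cite{raghavendra,jain} and from information-theoretic de Finetti theorems \cite{berta}. What lets it reach every order $m=o(N)$ is that each of the observations involved carries only $O(H/N)$ units of relative entropy.
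\end{remark}

In the other direction, the dataset does resemble a sample from $Q$ with probability about $e^{-N\KL(Q\|P)}$, and no procedure can recognize when this has happened. The following is the usual change of measure behind Stein's lemma, with a truncation that makes it uniform.

\begin{proposition}\label{prop:change}
Fix $\zeta\in(0,1)$, $J>0$ and $\kappa>1$. There is $c_0>0$, depending only on these three numbers, with the following property. For every $Q$ with $m\,\KL(Q\|P)\le J$ there is a distribution $Q'$ such that
\begin{enumerate}[label=\alph*)]
\item $|\pi(Q')-\pi(Q)|\le\zeta$ for every test, and
\item every possibly randomized statistic $W\in[0,1]$ of the dataset with $\EE_{Q'}W\ge\zeta$ satisfies $\EE W^2\ge c_0e^{-\kappa J/r}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{proof:change}.

Theorem~\ref{thm:sanov} is also informative for small deviations. Define the \textit{first-order weight} of a symmetric test by $w=m\,\VV(\EE[\phi\mid X_1])$. This is small for two-sided tests whose power function is flat at the null.

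\begin{proposition}\label{prop:flat}
For every test and every $x>0$,
\begin{align}
\PP\big(|U-\pi(P)|\ge w+x\big)\le\frac2r\,e^{-x/(6r)}.
\end{align}
\end{proposition}

The proof is in Appendix~\ref{proof:flat}. The exponent here is linear in $x$, whereas that of \eqref{eq:hoeffding} is quadratic.

\section{Calibration and Decorrelation}

A \textit{portfolio} is a list of tests $\phi_1,\dots,\phi_C$, fixed before the data are seen. Write $Y_i\in\{0,1\}$ for the decision reported by study $i$, and $E=\sum_iY_i$. When every null is true, we measure risk by the Expected Variance Ratio
\begin{align}
\EVR=\frac{\EE(E-C\alpha)^2}{C\alpha(1-\alpha)}.
\end{align}
For tests of exact level $\alpha$ on subsets chosen independently of the data, this is the ratio of \cite{dale}. Centering at $C\alpha$ ensures that a procedure cannot lower its ratio by drifting away from the nominal level.

\subsection{Calibrated Subsampling Makes Errors Independent Outside a Rare Event}

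\begin{definition}[Calibrated subsampling]\label{def:calibrated}
Fix a tolerance $\eta\ge0$. Let $g:[0,1]\to[0,1]$ be measurable, with $g(u)=\alpha$ when $|u-\alpha|\le\eta$, and $|g(u)-u|\le\eta$ for all $u$. Using private randomness, each investigator proceeds as follows.
\begin{enumerate}[label=\roman*)]
\item She computes $U$, draws a uniform subsample, and runs her test on it.
\item If $g(U)<U$ and the test rejects, then with probability $1-g(U)/U$ she replaces the draw by one conditioned not to reject.
\item If $g(U)>U$ and the test does not reject, then with probability $(g(U)-U)/(1-U)$ she replaces the draw by one conditioned to reject.
\end{enumerate}
If $U\in\{0,1\}$ and a replacement is called for, she reverses the decision instead.
\end{definition}

Given the dataset, she rejects with probability $g(U)$ and makes a replacement with probability $|g(U)-U|\le\eta$. She needs no knowledge of $P$, of $C$, or of the other studies.

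Two choices of $g$ are natural. The \textit{hard rule} sets $g(u)=u$ outside the band $[\alpha-\eta,\alpha+\eta]$. The \textit{soft rule} takes $g(u)$ to be the point of $[u-\eta,u+\eta]$ nearest to $\alpha$. Under the hard rule with $\eta<\alpha$, the report is always the unmodified test applied to an actual subsample.

\begin{proposition}\label{prop:calibration}
Suppose all investigators use calibrated subsampling. Let $I$ index the true nulls, and suppose $\PP(|U_i-\alpha|>\eta)\le\varepsilon$ for each $i\in I$.
\begin{enumerate}[label=\alph*)]
\item (Power) For every $i$ and $Q$, $|\PP_Q(Y_i=1)-\pi_i(Q)|\le\eta$. Under the hard rule the difference is at most $\eta e^{-2\lfloor1/r\rfloor x^2}$ whenever $\pi_i(Q)\ge\alpha+\eta+x$ with $x>0$.
\item (Independence) With probability at least $1-|I|\varepsilon$ under a suitable coupling, $(Y_i)_{i\in I}$ equals a vector of iid Bernoulli$(\alpha)$ variables that is independent of the dataset and the other decisions.
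\item (Variance) If every null is true, then $\EVR\le1+2C\varepsilon/(\alpha(1-\alpha))$.
\item (Size of $\varepsilon$) If $|\pi_i(P)-\alpha|\le\eta/2$ for each $i\in I$, one may take $\varepsilon=2e^{-\lfloor1/r\rfloor\eta^2/2}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{proof:calibration}. Under the hard rule, the loss of power is thus essentially confined to effects that the study had almost no chance of detecting. Part (b) concerns the whole joint law of the errors and allows any mixture of true and false nulls.

\begin{remark}
In practice the investigator would draw $B$ independent subsamples, use the fraction that reject in place of $U$, and select her report from among those draws. For $0<\zeta<\eta$, this fraction leaves the band with probability at most $\PP(|U-\alpha|>\eta-\zeta)+2e^{-2B\zeta^2}$. The exponent in Theorem~\ref{thm:linear} is therefore unchanged when $rB\to\infty$.
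\end{remark}

\subsection{Calibrating the Whole $p$-Value Controls False Discoveries}

Suppose a study computes a $p$-value $p$ on its subsample, and let $F$ be the conditional distribution function of $p$ given $X$. If $\sup_{0\le t\le1}|F(t)-t|\le\eta$, the investigator publishes a uniform draw from $[F(p-),F(p)]$, which is the randomized rank of her subsample among all subsamples. Otherwise she publishes $p$. In both cases the published value is within $\eta$ of $p$.

\begin{proposition}\label{prop:pvalues}
Suppose each true null satisfies $\sup_{0\le t\le 1}|\PP(p_i\le t)-t|\le\eta/4$, where $0<\eta\le1$. Put $\Delta=10C\eta^{-1}e^{-\lfloor1/r\rfloor\eta^2/2}$. With probability at least $1-\Delta$, the published null $p$-values equal iid uniform variables that are independent of all other published $p$-values. In particular, the Benjamini--Hochberg procedure at level $q$, applied to the $C$ published values, has false discovery rate at most $q+\Delta$.
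\end{proposition}

The proof is in Appendix~\ref{proof:calibration}.

\section{The Capacity of a Dataset}

\subsection{Calibrated Subsampling Matches Coordinated Procedures}

A \textit{procedure} for a portfolio is any randomized map from the dataset to $(Y_1,\dots,Y_C)$. It may use all the data, coordinate the studies, and even depend on $P$. We call it \textit{$\eta$-faithful} if $|\PP_Q(Y_i=1)-\pi_i(Q)|\le\eta$ for all $i$ and $Q$. Data splitting and uniform subsampling are $0$-faithful, and calibrated subsampling is $\eta$-faithful.

\begin{definition}\label{def:capacity}
Let $\mathcal F$ be a family of tests whose nulls are true under $P$. The \emph{optimal capacity} $C^*(\eta)$ is the supremum of those $C$ for which every portfolio of at most $C$ tests from $\mathcal F$, with repetitions allowed, has an $\eta$-faithful procedure with $\EVR\le1+\delta$. The capacity $\Ccal(\eta)$ is defined in the same way, with the procedure required to be calibrated subsampling.
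\end{definition}

Clearly $\Ccal(\eta)\le C^*(\eta)$. Both are governed by the information needed to move a power function out of the band:
\begin{align}
J(x)=\inf\big\{m\,\KL(Q\|P)\;:\;\phi\in\mathcal F,\ |\pi_\phi(Q)-\alpha|\ge x\big\},
\end{align}
with $\inf\emptyset=\infty$. In the limits below, $P$, $m$ and $\mathcal F$ may all depend on $N$, and we write $\mathcal F_N$ and $J_N$.

\begin{theorem}\label{thm:capacity}
Suppose that $r\to0$ and $\sup_{\phi\in\mathcal F_N}|\pi_\phi(P)-\alpha|\to0$. For any fixed $0<\zeta<\eta<1$,
\begin{align}
\liminf_{N\to\infty}\, r\log\Ccal(\eta)&\ge\liminf_{N\to\infty}J_N(\eta-\zeta)>0,\\
\limsup_{N\to\infty}\, r\log C^*(\eta)&\le\limsup_{N\to\infty}J_N(\eta+\zeta).
\end{align}
In particular, if $J_N$ converges near $\eta$ to a function $J_\infty$ that is continuous at $\eta$, then $r\log\Ccal(\eta)$ and $r\log C^*(\eta)$ both converge to $J_\infty(\eta)$.
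\end{theorem}

The proof is in Appendix~\ref{proof:capacity}.

\subsection{Asymptotically Linear Tests Share a Single Exponent}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $c=\Phi^{-1}(1-\alpha/2)$. The two-sided normal test has power
\begin{align}
\Pi(\mu)=\Phi(\mu-c)+\Phi(-\mu-c)
\end{align}
at standardized effect $\mu$. This is even and strictly increasing in $|\mu|$. For $0<x<1-\alpha$, let $\mu_x>0$ solve $\Pi(\mu_x)=\alpha+x$.

\begin{definition}
The families $\mathcal F_N$ are \emph{uniformly asymptotically linear} if each member has the form $\one\{|Z|>c\}$, where
\begin{align}
Z=\frac1{\sqrt m}\sum_{j=1}^m\psi(X_j)+R,\qquad\EE\psi(X_1)=0,\quad\EE\psi(X_1)^2=1,
\end{align}
and if, for every $x>0$,
\begin{align}
\sup_{\mathcal F_N}\PP(|R|>x)\to0,\qquad
\sup_{\mathcal F_N}\EE\big[\psi^2\one\{|\psi|>x\sqrt m\}\big]\to0.
\end{align}
\end{definition}

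For fixed $P$ and $m\to\infty$, this holds for any finite list of consistently studentized, asymptotically linear statistics with positive asymptotic variance. These are the statistics considered in \cite{dale}. The definition also admits infinitely many distinct hypotheses, with no restriction on their association.

\begin{theorem}\label{thm:linear}
Suppose the families $\mathcal F_N$ are nonempty and uniformly asymptotically linear, and $r\to0$. For every fixed $0<\eta<1-\alpha$,
\begin{align}
\lim_{N\to\infty}r\log\Ccal(\eta)=\lim_{N\to\infty}r\log C^*(\eta)=\frac{\mu_\eta^2}{2}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{proof:linear}.

\begin{remark}
The theorem gives the price of reuse. If $r\log C\to\gamma<\infty$, the least tolerance at which $C$ studies can be supported tends to $\Pi(\sqrt{2\gamma})-\alpha$. This price vanishes exactly when $\log C=o(1/r)$. The proof also shows that $C\varepsilon\to0$ when $\gamma<\mu_\eta^2/2$. By Proposition~\ref{prop:calibration}(b), the whole vector of errors then approaches independence in total variation.
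\end{remark}

Faithfulness protects the entire power function, whereas \cite{dale} asks only for power $1-\beta$ at design alternatives. The same methods settle a requirement of that kind.

\begin{corollary}\label{cor:design}
Assume the conditions of Theorem~\ref{thm:linear}, and fix $0<\beta<1-\alpha$. In Definition~\ref{def:capacity}, replace faithfulness by the requirement that $\PP_Q(Y_i=1)\ge1-\beta$ whenever $\pi_i(Q)\ge1-\beta$. Then the optimal capacity satisfies $r\log C^*\to\mu_{1-\beta-\alpha}^2/2$. The limit is the same if only uncoordinated procedures are allowed.
\end{corollary}

The proof is in Appendix~\ref{proof:linear}.

\subsection{Quadratic Capacity Is the Cost of Zero Tolerance}

For the Gaussian $z$-test we can follow the passage from polynomial to exponential capacity in finite samples.

\begin{proposition}\label{prop:small}
Let $P=\mathcal N(0,1)$, and let $\mathcal F$ consist of the two-sided level $\alpha$ $z$-test of the mean. Suppose $m\ge\sqrt N$ and $\eta+r\le(1-\alpha)/2$. There is $K$, depending only on $\alpha$ and $\delta$, such that
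\begin{align}
\left\lfloor\frac{\delta\alpha(1-\alpha)}6\,r\,e^{\eta/(6r)}\right\rfloor\le\Ccal(\eta)\le C^*(\eta)\le\frac K{r^2}\,e^{K\eta/r}.
\end{align}
\end{proposition}

The proof is in Appendix~\ref{proof:small}. At $\eta=0$, no procedure improves on the order $1/r^2$ found in \cite{dale}. For $C\ge r^{-3}$ with $r\log C$ small, a tolerance of order $r\log C$ is both necessary and sufficient.

\subsection{Exponential Capacity Survives Adaptivity When False Nulls Are Limited}

Investigators often choose hypotheses in light of published results. Suppose now that $\phi_i$ may depend on $Y_1,\dots,Y_{i-1}$ and on outside randomness independent of the data. We compare the resulting sequence of decisions with an \textit{ideal} sequence. In the ideal sequence the tests are chosen by the same rule, but every test from the null family $\mathcal F$ is decided by a fresh Bernoulli$(\alpha)$ coin. Other tests are run as before.

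\begin{theorem}\label{thm:adaptive}
Suppose $C$ investigators use the soft rule with $r\le\eta\le\alpha$ and publish only their decisions. Suppose that $\PP(|U-\alpha|>\eta)\le\varepsilon<1/C$ for each fixed test in $\mathcal F$. Suppose also that at most $T$ of the chosen tests lie outside $\mathcal F$, whatever the earlier decisions. Then the total variation distance between the actual and ideal sequences is at most
\begin{align}
\frac{6Tr+\log2}{\log(1/(C\varepsilon))}.
\end{align}
\end{theorem}

The proof, in Appendix~\ref{proof:adaptive}, uses the leave-one-out method of Feldman and Steinke \cite{feldman}, which Blanc \cite{blanc} applied to subsampling. With $\varepsilon=e^{-J/r}$ for a fixed $J>0$ and $C\le e^{J/(2r)}$, the bound is $O(Tr^2+r)$. The quadratic budget is thus charged only to studies of false nulls.

\section{Worked Examples}\label{sec:examples}

\subsection{Repeated Tests of a Mean in a Large Registry}

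Take $\alpha=0.05$. The exponent $\mu_\eta^2/2$ is about $0.043$ at $\eta=0.01$ and about $0.21$ at $\eta=0.05$. With $99\%$ design power, the exponent in Corollary~\ref{cor:design} is about $9.2$.

To see the size of the effect, consider the Gaussian $z$-test with $\eta=0.01$, and let $m\to\infty$ with $r=0.002$ held fixed. By the central limit theorem for sampling without replacement, $U$ converges in distribution to
\begin{align}
u(G)=\Phi\left(\frac{\sqrt r\,G-c}{\sqrt{1-r}}\right)+\Phi\left(\frac{-\sqrt r\,G-c}{\sqrt{1-r}}\right),\qquad G\sim\mathcal N(0,1).
\end{align}
This increases in $|G|$, with $u(0)\approx0.0498$ and $u(6.5)\approx0.0595$. The limiting probability of leaving the band is therefore below $2\Phi(-6.5)<10^{-10}$.

Now suppose $C=10^7$ investigators run this test. Under uniform subsampling, two errors have limiting covariance about $2c^2\varphi(c)^2r^2$, which gives $\EVR\approx23$. Under calibrated subsampling the limiting $\EVR$ is below $1.05$, and all ten million decisions coincide with independent coin tosses with probability above $0.999$.

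\subsection{Distinct Treatments with a Common Control Group}

The converse in Theorem~\ref{thm:capacity} uses repeated studies, but a finite exponent is not an artifact of repetition. Let each record contain independent $\mathcal N(0,1)$ outcomes for one control arm and arbitrarily many treatment arms. Study $i$ compares treatment $i$ with the control by a two-sided $z$-test, so no two studies test the same hypothesis.

Let $Q$ shift the control mean by $\mu\sqrt{2/m}$. Then $m\,\KL(Q\|P)=\mu^2$, and every study has power $\Pi(\mu)$. For $\mu>\mu_\eta$, the converse argument in Appendix~\ref{proof:capacity} applies unchanged with this $Q$. Let $C$ be the largest number of contrasts that an $\eta$-faithful procedure supports. Together with Theorem~\ref{thm:linear}, this gives, as $m\to\infty$ and $r\to0$,
\begin{align}
\mu_\eta^2/2-o(1)\le r\log C\le\mu_\eta^2+o(1).
\end{align}
We have not determined the exact exponent for this particular portfolio.

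\section{Discussion}

Dependence between subsampled studies has two sources. The first is the routine fluctuation of $U$ around $\alpha$. It produces the polynomial capacity of uniform subsampling, and each investigator can remove it alone. The second is the rare event that the dataset resembles a sample from a distribution with a real effect. Any procedure that retains power must then make many errors at once, and the probability of this event sets the capacity.

These results also clarify what independence of errors means. After calibration, nearly every Type I error is caused by the investigator's own random draw. This is already approximately true of uniform subsampling. An investigator who is free to work below the nominal level could drop those errors altogether by rejecting only when $U>\alpha+\eta$. The proof of Theorem~\ref{thm:linear} bounds the level of that rule by $\exp\{-(\mu_\eta^2/2-o(1))/r\}$. Calibration is the appropriate tool when the conventional level and power function are to be kept.

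There are practical limits. With a small tolerance the gain is large only when $r$ is small, so the method is suited to datasets far larger than a single study needs. The guarantees concern Type I errors and assume iid records. Since the procedure involves redrawing subsamples, its randomness should be committed in advance and open to audit, as \cite{dale} recommends for uniform subsampling.

Two questions remain open. One is the exact exponent for a given portfolio of distinct hypotheses, where coordination may help. The other is whether the budget of order $1/r^2$ false nulls in Theorem~\ref{thm:adaptive} is optimal among faithful procedures.

\newpage
\appendix

\section{Proofs of Technical Results}

We use the chain rule for relative entropy, Pinsker's inequality, and the variational inequality
\begin{align}\label{eq:dv}
\EE_\nu f\le\KL(\nu\|\nu')+\log\EE_{\nu'}e^f
\end{align}
for bounded $f$. If $\nu'(A)\le a$ with $0<a<1$, taking $f=\log(1/a)\one_A$ gives
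\begin{align}\label{eq:event}
\nu(A)\le\frac{\KL(\nu\|\nu')+\log2}{\log(1/a)}.
\end{align}

\subsection{Proof of Theorem \ref{thm:sanov}}\label{proof:sanov}

\begin{proof}
We condition on the event $\{U\ge t\}$ and take $Q$ to be the predictive distribution of one observation given some of the others.

Decreasing $H$ strengthens both conclusions, so assume $\PP(U\ge t)=e^{-H}$. Let $\nu$ have density $L=e^H\one\{U\ge t\}$ with respect to $P^N$. Since $U$ is symmetric, $\nu$ is exchangeable. Put $L_j=\EE[L\mid X_1,\dots,X_j]$.

Under $\nu$, let $\nu_{j,k}$ be the conditional law of $(X_{j+1},\dots,X_{j+k})$ given $X_1,\dots,X_j$. It has density $L_{j+k}/L_j$ with respect to $P^k$. By exchangeability, each of its marginals equals $Q_j:=\nu_{j,1}$. Hence
\begin{align}\label{eq:split}
\KL(\nu_{j,k}\|P^k)=\KL(\nu_{j,k}\|Q_j^k)+k\,\KL(Q_j\|P).
\end{align}
Let $h_j=\EE_\nu\KL(Q_j\|P)\ge0$ for $0\le j<N$. The chain rule gives $\sum_jh_j=H$ and, together with \eqref{eq:split},
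\begin{align}\label{eq:multi}
\EE_\nu\KL(\nu_{j,k}\|Q_j^k)=\sum_{a=0}^{k-1}(h_{j+a}-h_j).
\end{align}
Taking $k=2$ shows that $h_j$ is nondecreasing. Therefore $h_j\le2H/N$ for all $j\le N/2$.

Let $\ell=\lceil sN\rceil$, so that $\ell+m-2\le N/2$. Summing \eqref{eq:multi} with $k=m$ over $j<\ell$, we get
\begin{align}
\sum_{j=0}^{\ell-1}\EE_\nu\KL(\nu_{j,m}\|Q_j^m)
=\sum_{a=1}^{m-1}\left(\sum_{j=\ell}^{\ell+a-1}h_j-\sum_{j=0}^{a-1}h_j\right)
\le\binom m2\frac{2H}N.
\end{align}
So there is an index $j<sN$ with $\EE_\nu\KL(\nu_{j,m}\|Q_j^m)\le r^2H/s$. Fix this $j$. Exchangeability gives $\EE_\nu\int\phi\,d\nu_{j,m}=\EE_\nu U\ge t$. By the inequalities of Pinsker and Jensen,
\begin{align}\label{eq:meanpower}
\EE_\nu\pi(Q_j)\ge t-r\sqrt{H/(2s)}.
\end{align}

It remains to bound the divergence of a single realization of $Q_j$. The density of $\nu_{j,N-j}$ equals $e^H/L_j$ wherever it is nonzero. Thus \eqref{eq:split} with $k=N-j$ gives
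\begin{align}
(N-j)\,\KL(Q_j\|P)\le H-\log L_j.
\end{align}
On the event $\{L_j>r\}$, the distribution $Q_j$ therefore satisfies the first conclusion. The complementary event has $\nu$-probability $\EE[L_j\one\{L_j\le r\}]\le r$. Since $0\le\pi\le1$, \eqref{eq:meanpower} implies
\begin{align}
\EE_\nu[\pi(Q_j)\mid L_j>r]\ge\EE_\nu[\pi(Q_j)\one\{L_j>r\}]\ge t-r-r\sqrt{H/(2s)}.
\end{align}
Hence some realization of $Q_j$ satisfies both conclusions.
\end{proof}

\subsection{Proof of Proposition \ref{prop:change}}\label{proof:change}

\begin{proof}
Let $q=dQ/dP$ and $\Lambda=1+J/\zeta$. Put $\tau=\int(q-e^\Lambda)_+\,dP$, and let $Q'$ have density
\begin{align}
q'=\min(q,e^\Lambda)+\tau\le e^{\Lambda+1}.
\end{align}
Write $f(x)=x\log x-x+1\ge0$, so that $\KL(Q\|P)=\int f(q)\,dP$. For $x\ge e^\Lambda$ we have $f(x)\ge(\Lambda-1)x$, and so $m\tau\le J/(\Lambda-1)=\zeta$. The total variation distance between $Q$ and $Q'$ is at most $\tau$. That between their $m$-fold products is therefore at most $\zeta$, which proves (a).

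We next check that $\KL(Q'\|P)\le\KL(Q\|P)$. This is trivial if $\tau=0$. Otherwise, convexity gives $f(q)-f(q')\ge(q-q')\log q'$. Both factors on the right are nondecreasing functions of $q$, and the first has mean zero. By Chebyshev's association inequality, their product has nonnegative mean.

Choose $\theta\in(0,1]$ with $e^{\theta(\Lambda+2)}\le\kappa$. For $0\le x\le e^{\Lambda+1}$,
\begin{align}
x^{1+\theta}-1-(1+\theta)(x-1)\le\theta\kappa f(x).
\end{align}
Indeed, both sides and their first derivatives vanish at $x=1$, and their second derivatives satisfy $\theta(1+\theta)x^{\theta-1}\le\theta\kappa/x$. Substituting $x=q'$ and integrating gives $\int(q')^{1+\theta}dP\le1+\theta\kappa J/m$. Hence $L=\prod_{j=1}^Nq'(X_j)$ satisfies $\EE L^{1+\theta}\le e^{\theta\kappa J/r}$. By H\"older's inequality,
\begin{align}
\zeta^{1+1/\theta}\le(\EE[WL])^{1+1/\theta}\le\EE[W^{1+1/\theta}]\,\big(\EE L^{1+\theta}\big)^{1/\theta}\le\EE[W^2]\,e^{\kappa J/r}.
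\end{align}
This proves (b) with $c_0=\zeta^{1+1/\theta}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:flat}}\label{proof:flat}

\begin{proof}
We first show that every $Q$ satisfies
\begin{align}\label{eq:flatpower}
|\pi(Q)-\pi(P)|\le w+3m\,\KL(Q\|P).
\end{align}
We may assume that $Q$ has a density $q$. Write $\sqrt q=b+\chi$, where $b=\EE\sqrt q$, and put $v=\EE\chi^2=1-b^2$. Jensen's inequality gives $\KL(Q\|P)\ge-2\log b\ge v$.

Expand $\prod_{j=1}^m(b+\chi(X_j))=\Psi_0+\Psi_1+\Psi_2$, collecting the terms with no factor $\chi$, exactly one, and at least two. By orthogonality, $\EE\Psi_0^2$, $\EE\Psi_1^2$ and $\EE\Psi_2^2$ are the probabilities that a Binomial$(m,v)$ variable is $0$, is $1$, and is at least $2$. Thus $\EE(\Psi_1+\Psi_2)^2\le mv$ and $\EE\Psi_2^2\le(mv)^2/2$.

The function $\bar\phi=\phi-\pi(P)$ has mean zero, with $|\bar\phi|\le1$ and $\EE\bar\phi^2\le1/4$. Since $\Psi_0=b^m\le1$ is constant,
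\begin{align}
|\pi(Q)-\pi(P)|&=\big|2\Psi_0\EE[\bar\phi\Psi_1]+2\Psi_0\EE[\bar\phi\Psi_2]+\EE[\bar\phi(\Psi_1+\Psi_2)^2]\big|\\
&\le2\sqrt{wmv}+mv/\sqrt2+mv\le w+3mv.
\end{align}
This proves \eqref{eq:flatpower}.

Now put $H=x/(6r)-\log(1/r)$. The proposition is trivial unless $H>0$. Suppose that $\PP(U\ge\pi(P)+w+x)\ge e^{-H}$. Theorem~\ref{thm:sanov} with $s=1/4$ gives $Q$ with $m\,\KL(Q\|P)\le2x/9$ and
\begin{align}
\pi(Q)-\pi(P)\ge w+x-r(1+\sqrt{2H})>w+2x/3.
\end{align}
The last step uses $1+\sqrt{2H}\le H+3/2<2(H+\log4)\le x/(3r)$. This contradicts \eqref{eq:flatpower}. Applying the same argument to $1-\phi$ bounds the lower tail.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:calibration} and \ref{prop:pvalues}}\label{proof:calibration}

\begin{proof}[Proof of Proposition \ref{prop:calibration}]
Given $X$, the decisions are independent Bernoulli variables with means $G_i=g(U_i)$. Part (a) follows from $|G_i-U_i|\le\eta$ and $\EE_QU_i=\pi_i(Q)$. Under the hard rule, $G_i=U_i$ unless $U_i\le\alpha+\eta$, and \eqref{eq:hoeffding} bounds the probability of that event. Part (d) is also immediate from \eqref{eq:hoeffding}.

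For (b), realize $Y_i=\one\{V_i\le G_i\}$, with iid uniform $V_i$ independent of $X$. Then $Y_i=\one\{V_i\le\alpha\}$ whenever $U_i$ lies in the band, and a union bound completes the argument.

For (c), note that $|G_i-\alpha|\le\one\{|U_i-\alpha|>\eta\}$ and $|G_i(1-G_i)-\alpha(1-\alpha)|\le|G_i-\alpha|$. Therefore
\begin{align}
\EE(E-C\alpha)^2&=\EE\sum_iG_i(1-G_i)+\EE\Big(\sum_i(G_i-\alpha)\Big)^2\\
&\le C\alpha(1-\alpha)+C\varepsilon+C^2\varepsilon.
\end{align}
The proofs of (b) and (c) use only that $g$ takes values in $[0,1]$ and equals $\alpha$ on the band.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pvalues}]
For each true null, let $V_i$ be the randomized rank, whether or not it is published. Given $X$, these ranks are iid uniform and independent of the other investigators' reports. Their conditional law does not depend on $X$, so the same holds unconditionally.

Divide $[0,1]$ into $\lceil4/\eta\rceil\le5/\eta$ equal intervals. For each left endpoint $t$, the variable $F_i(t)$ is a conditional rejection probability. By \eqref{eq:hoeffding}, it differs from its mean by more than $\eta/2$ with probability at most $2e^{-\lfloor1/r\rfloor\eta^2/2}$. If this happens at no endpoint, then monotonicity and $F_i(1)=1$ give $\sup_t|F_i(t)-t|\le\eta/2+\eta/4+\eta/4$, and $V_i$ is published. A union bound proves the first claim.

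The Benjamini--Hochberg procedure has false discovery rate at most $q$ when the null $p$-values are iid uniform and independent of the others \cite{bh}. The false discovery proportion is at most one, so the exceptional event adds at most $\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:capacity}}\label{proof:capacity}

\begin{proof}
Pinsker's inequality for $Q^m$ and $P^m$ gives $\liminf J_N(x)\ge2x^2>0$ for every $x>0$.

\textit{Lower bound.} Fix $0<J'<\liminf J_N(\eta-\zeta)$. Choose $s\in(0,1/4]$ so that $J'/(1-s)$ is still below this limit. Suppose some $\phi\in\mathcal F_N$ has $\PP(U\ge\alpha+\eta)\ge e^{-J'/r}$. Theorem~\ref{thm:sanov} then gives $Q$ with
\begin{align}
m\,\KL(Q\|P)\le\frac{J'+r\log(1/r)}{1-s},\qquad
\pi(Q)\ge\alpha+\eta-r-\sqrt{\frac{rJ'}{2s}}.
\end{align}
For large $N$ this contradicts the definition of $J_N(\eta-\zeta)$. The lower tail is handled by applying the theorem to $1-\phi$. So for large $N$ we may take $\varepsilon=2e^{-J'/r}$ in Proposition~\ref{prop:calibration}, and part (c) gives
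\begin{align}
\Ccal(\eta)\ge\big\lfloor\delta\alpha(1-\alpha)e^{J'/r}/4\big\rfloor.
\end{align}
Letting $J'$ increase to $\liminf J_N(\eta-\zeta)$ proves the lower bound.

\textit{Upper bound.} We may assume that $\limsup J_N(\eta+\zeta)$ is finite. Fix $J'$ larger than it, and fix $\kappa>1$. For large $N$ there are $\phi\in\mathcal F_N$ and $Q$ with $m\,\KL(Q\|P)\le J'$ and $|\pi(Q)-\alpha|\ge\eta+\zeta$. Proposition~\ref{prop:change}, with $\zeta/2$ in place of $\zeta$, gives $Q'$ with $|\pi(Q')-\alpha|\ge\eta+\zeta/2$.

Take $C$ copies of $\phi$ and any $\eta$-faithful procedure. Under $Q'$, all $C$ rejection probabilities lie on the same side of $\alpha$, at distance at least $\zeta/2$. Thus $W=|E/C-\alpha|$ has $\EE_{Q'}W\ge\zeta/2$, and so
\begin{align}
\EVR=\frac{C\,\EE W^2}{\alpha(1-\alpha)}\ge4c_0Ce^{-\kappa J'/r}.
\end{align}
Since $c_0$ does not depend on $N$, we obtain $\limsup r\log C^*(\eta)\le\kappa J'$. Now let $\kappa$ decrease to $1$ and $J'$ decrease to $\limsup J_N(\eta+\zeta)$. The final assertion follows by letting $\zeta\to0$.
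\end{proof}

\subsection{Proofs of Theorem \ref{thm:linear} and Corollary \ref{cor:design}}\label{proof:linear}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Take any sequence of tests $\phi_N\in\mathcal F_N$. Choose $a_N\to0$ so slowly that $a_N^{-2}\EE[\psi^2\one\{|\psi|>a_N\sqrt m\}]\to0$. Let $\xi$ be the function $m^{-1/2}\psi\one\{|\psi|\le a_N\sqrt m\}$ minus its mean under $P$. The truncation affects one of the $m$ observations with probability tending to zero, and the total centering tends to zero. Hence
\begin{align}\label{eq:xi}
|\xi|\le2a_N,\qquad\EE\xi=0,\qquad m\,\EE\xi^2\to1,\qquad Z-\sum_{j=1}^m\xi(X_j)\to0,
\end{align}
where the last limit is in $P^m$-probability. In particular $m\to\infty$.

Let $Q=Q_N$ be any sequence with $m\,\KL(Q\|P)\to J'<\infty$. By \eqref{eq:event}, events whose $P^m$-probability tends to zero also have $Q^m$-probability tending to zero. So the last limit in \eqref{eq:xi} holds under $Q^m$ too. For each fixed real $\lambda$, inequality \eqref{eq:dv} and a Taylor expansion give
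\begin{align}
\lambda m\,\EE_Q\xi&\le m\,\KL(Q\|P)+m\log\EE e^{\lambda\xi}\longrightarrow J'+\lambda^2/2,\\
\lambda m\,\EE_Q\xi^2&\le m\,\KL(Q\|P)+m\log\EE e^{\lambda\xi^2}\longrightarrow J'+\lambda.
\end{align}
Optimizing the first line over $\lambda$ shows that $\limsup|m\,\EE_Q\xi|\le\sqrt{2J'}$. Letting $\lambda\to\pm\infty$ in the second shows that $m\,\EE_Q\xi^2\to1$. The summands are uniformly small, so the Lindeberg--Feller theorem applies under $Q$. Along any subsequence on which $m\,\EE_Q\xi\to\mu$, we conclude that
\begin{align}\label{eq:limitpower}
\pi(Q)\to\Pi(\mu),\qquad\mu^2\le2J'.
\end{align}
Taking $Q=P$ verifies the level assumption of Theorem~\ref{thm:capacity}.

Fix $0<x<1-\alpha$. Suppose $J_N(x)$ tends to a finite $J'$ along a subsequence, and choose tests and distributions that nearly attain the infimum. Passing to a further subsequence, \eqref{eq:limitpower} gives $\mu$ with $|\Pi(\mu)-\alpha|\ge x$ and $\mu^2\le2J'$. Since $\Pi\ge\alpha$, this forces $|\mu|\ge\mu_x$. Hence $\liminf J_N(x)\ge\mu_x^2/2$.

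Conversely, fix $\mu>\mu_x$ and put
\begin{align}\label{eq:tilt}
dQ=(1+\mu\xi)\,dP,
\end{align}
which is a distribution for large $N$. By \eqref{eq:xi}, $m\,\KL(Q\|P)\to\mu^2/2$ and $m\,\EE_Q\xi\to\mu$. Thus $\pi(Q)\to\Pi(\mu)>\alpha+x$, and $\limsup J_N(x)\le\mu^2/2$.

We have shown that $J_N(x)\to\mu_x^2/2$. This limit is continuous in $x$, so Theorem~\ref{thm:capacity} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
Put $x=1-\beta-\alpha$ and fix $0<\eta<x$. Let each investigator reject with probability one if $U>\alpha+\eta$, and with probability $\alpha$ otherwise. By \eqref{eq:hoeffding}, her power tends to one uniformly over $\{Q:\pi(Q)\ge1-\beta\}$. The proof of Proposition~\ref{prop:calibration}(c) applies to this rule. The lower bound in Appendix~\ref{proof:capacity} then gives it capacity exponent at least $\mu_\eta^2/2$. Let $\eta$ increase to $x$.

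For the converse, fix $\mu>\mu_x$ and choose $0<\zeta\le x$ with $\Pi(\mu)>1-\beta+\zeta$. Apply Proposition~\ref{prop:change} to the distribution \eqref{eq:tilt}, with any $J>\mu^2/2$ and $\kappa>1$. For large $N$ the resulting $Q'$ has $\pi(Q')\ge1-\beta$. Any procedure that meets the power requirement for $C$ copies of this test has $\EE_{Q'}|E/C-\alpha|\ge x\ge\zeta$. Hence $\EVR\ge4c_0Ce^{-\kappa J/r}$. Let $\kappa$ decrease to $1$, $J$ to $\mu^2/2$, and $\mu$ to $\mu_x$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:small}}\label{proof:small}

\begin{proof}
The test is an even function of a standard normal variable whose correlation with $X_1$ is $m^{-1/2}$. Conditioning on $X_1$ multiplies its $k$th Hermite coefficient by $m^{-k/2}$, and the first coefficient is zero. Thus $w\le1/m\le r$. Proposition~\ref{prop:flat} with $x=\eta-r$ shows that we may take $\varepsilon=3r^{-1}e^{-\eta/(6r)}$; this choice is trivially valid if $\eta\le r$. The lower bound now follows from Proposition~\ref{prop:calibration}(c).

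For the upper bound, let $\mu=\mu_{\eta+r}$ and $Q=\mathcal N(\mu/\sqrt m,1)$. An $\eta$-faithful procedure has $\EE_Q(E/C-\alpha)\ge r$. The likelihood ratio of $Q^N$ to $P^N$ has second moment $e^{\mu^2/r}$, so the Cauchy--Schwarz inequality gives $\EE(E/C-\alpha)^2\ge r^2e^{-\mu^2/r}$. Therefore
\begin{align}
C^*(\eta)\le(1+\delta)\alpha(1-\alpha)\,r^{-2}e^{\mu^2/r}.
\end{align}
Since $\Pi''(0)=2c\varphi(c)>0$, the ratio $\mu_x^2/x$ is bounded on $(0,(1-\alpha)/2]$. This gives the stated form.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adaptive}}\label{proof:adaptive}

\begin{proof}
We may condition on the outside randomness. We show that the ideal sequence carries little information about the data, so it is unlikely to select a null test whose $U$ lies outside the band.

Fix a dataset and a test, and let $U^{-j}$ be the conditional rejection probability when observation $j$ is deleted. Then $|U-U^{-j}|\le r$. Over the draw of $D$, the covariance of $\phi(X_D)$ with $\one\{j\in D\}$ is $(1-r)(U-U^{-j})$. The covariance matrix of these $N$ indicators has largest eigenvalue $r(1-r)N/(N-1)$, and $\phi(X_D)$ has variance at most $U(1-U)$. The Cauchy--Schwarz inequality therefore gives
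\begin{align}\label{eq:loo}
\sum_j(U-U^{-j})^2\le\frac{r}{1-r}\,\frac N{N-1}\,U(1-U)\le2rU(1-U).
\end{align}

The soft rule is $1$-Lipschitz and takes values in $[\eta,1-\eta]$. Writing $g_j=g(U^{-j})$, we have $U\le g_j+2\eta\le3g_j$, and likewise $1-U\le3(1-g_j)$. For $0<U<1$, bounding relative entropy by the $\chi^2$ divergence and using \eqref{eq:loo} gives
\begin{align}\label{eq:onestep}
\sum_j\KL\big(\mathrm{Ber}(g(U))\,\|\,\mathrm{Ber}(g_j)\big)
\le\sum_j(U-U^{-j})^2\left(\frac1{g_j}+\frac1{1-g_j}\right)\le6r.
\end{align}
If $U\in\{0,1\}$, then every $U^{-j}$ equals $U$ and the left side is zero.

Let $Y$ be the ideal sequence. Let $Y^{-j}$ be generated in the same way, with every $U$ replaced by $U^{-j}$, so that its conditional law depends only on the remaining data $X_{-j}$. Since the observations are independent, the mutual information satisfies
\begin{align}
I(X;Y)\le\sum_jI(X_j;Y\mid X_{-j})\le\sum_j\EE\,\KL\big(\mathcal L(Y\mid X)\,\|\,\mathcal L(Y^{-j}\mid X)\big)\le6Tr.
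\end{align}
The last step is the chain rule. A test in $\mathcal F$ contributes zero, and every other test contributes at most $6r$ by \eqref{eq:onestep}.

Let $A$ be the set of pairs $(X,Y)$ for which some test in $\mathcal F$ selected along $Y$ has $|U-\alpha|>\eta$. Under the product of the marginal laws of $X$ and $Y$, this set has probability at most $C\varepsilon$. By \eqref{eq:event}, its probability under their joint law is at most $(6Tr+\log2)/\log(1/(C\varepsilon))$. Finally, generate the actual and ideal sequences from the same dataset and the same uniform variables. By induction on the study index, they agree unless $(X,Y)\in A$.
\end{proof}

\end{document}
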